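\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{The exact efficiency gain from high-dimensional mediators\\ beyond the ultra-sparse regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under complete mediation the indirect effect can be estimated by ordinary least squares, but using the mediators may be more efficient. With $p\gg n$ potential mediators, of which $s$ affect the outcome, such a gain was known when $s\log p=o(n^{1/2})$ and the covariance structure is sparse. We determine how much of the gain survives at every sparsity level, for Gaussian mediator errors. Let $\kappa$ be the limit of $s\log(p/n)/n^{1/2}$. We prove that the full gain is attainable if and only if $\kappa=0$, and that some gain is attainable if and only if $\kappa<\infty$. When $\log p/\log n\to\infty$, the fraction of the gain that is lost equals the minimax risk for estimating a unit-variance normal mean bounded by $\kappa$. In that regime we also find the exact maximin power, which falls to that of ordinary least squares at a finite value of $\kappa$. The proposed procedures need no sparsity or eigenvalue condition on the covariance matrix of the mediators, and they extend to incomplete mediation.
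\end{abstract}

\section{Introduction}

Mediation analysis splits the effect of an exposure into a direct part and a part carried by intermediate variables. In genomics the intermediate variables often outnumber the subjects, and the direct part is sometimes known to be absent, as for a noncoding variant that acts through gene expression. Under such complete mediation the indirect effect equals the total effect, so ordinary least squares estimates it however many mediators there are. The reason to use the mediators is efficiency, and in low dimensions the gain can be large (Kenny and Judd, 2014; Zhao et al., 2014).

Zhou et al.\ (2020) carried this gain to high dimensions. Their Theorems 2 and 4 give asymptotically normal estimators under incomplete and complete mediation. Their Proposition 1 shows that the variance $V_C$ of the second estimator is at most the variance $V_{OLS}$ of ordinary least squares. These results require the number $s$ of active mediators to be $o(n^{1/2}/\log p)$. They also require a bounded $L_1$ norm for the precision matrix and a sparse regression of the exposures on the mediators.

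Later work has concentrated on incomplete mediation. Guo et al.\ (2023) used partially penalized least squares under a minimum signal condition. Lin et al.\ (2023) allowed arbitrary exposure--mediator coefficients, still with $s\log p=o(n^{1/2})$. Lahiry et al.\ (2026) dispensed with sparsity when $p$ is proportional to $n$ and the mediator errors are Gaussian with known covariance. In sparse regression, Cai and Guo (2017) and Xie and Huang (2026) studied the optimal rates of inference beyond the ultra-sparse regime. Rates cannot settle the complete mediation problem, where the rate is always $n^{-1/2}$ and only the constant is at stake.

In this paper we find that constant. Suppose that $s\log(p/n)/n^{1/2}\to\kappa$, and let $\rho(\kappa)$ be the minimax squared error for estimating $\theta\in[-\kappa,\kappa]$ from one $N(\theta,1)$ observation. We construct an estimator whose normalized asymptotic risk is at most
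\begin{equation}\label{eq:main}
V_C+(V_{OLS}-V_C)\,\rho(\kappa),
\end{equation}
whatever the covariance matrix of the mediators. We prove that \eqref{eq:main} is the exact local minimax risk when $\log p/\log n\to\infty$. For any $p$ with $p/n\to\infty$, it is a lower bound once $\kappa$ is replaced by $\kappa/2$. The variance of Zhou et al.\ (2020) is the endpoint $\kappa=0$. Since $\rho(\kappa)<1$, ordinary least squares can be beaten at every finite $\kappa$, and it becomes optimal at $\kappa=\infty$. We also obtain the corresponding results for power and for estimation under incomplete mediation.

The upper bounds have two costs. We assume Gaussian mediator errors, although the exposures and outcome errors need only four moments, and our procedures search over subsets of mediators.

\section{Proposed methods}

\subsection{Mediation model and notation}

We observe $n$ independent copies of an outcome $Y_i$, mediators $G_i\in\mathbb R^p$ and exposures $S_i\in\mathbb R^q$, with $q$ fixed, following
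\begin{equation}\label{eq:model}
Y_i=G_i^\top\alpha_0+S_i^\top\alpha_1+\epsilon_{1i},\qquad G_i=\gamma S_i+E_i .
\end{equation}
Here $S_i$, $E_i$ and $\epsilon_{1i}$ are independent with mean zero. Complete mediation means $\alpha_1=0$. Our target $\beta$ is the first component of the indirect effect $\beta_0=\gamma^\top\alpha_0$. Any other contrast reduces to this one by a linear change of the exposures. Let $\sigma_1^2$ and $\sigma_2^2$ be the variances of $\epsilon_{1i}$ and $\epsilon_{2i}=E_i^\top\alpha_0$, and let $\Sigma_E$ and $\Sigma_{SS}$ be the covariance matrices of $E_i$ and $S_i$.

Let $\Omega G_i$ be the best linear predictor of $S_i$ from $G_i$, and let $U_i=S_i-\Omega G_i$ have covariance matrix $\Sigma_U$. With $v=(\Sigma_{SS}^{-1})_{11}$, define $V_{OLS}=(\sigma_1^2+\sigma_2^2)v$ and
\begin{align*}
\delta_C^2&=\sigma_1^2(\Sigma_{SS}^{-1}\Sigma_U\Sigma_{SS}^{-1})_{11},& V_C&=V_{OLS}-\delta_C^2,\\
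\delta_I^2&=\sigma_1^2(\Sigma_U^{-1})_{11},& V_I&=(\sigma_2^2-\sigma_1^2)v+\delta_I^2 .
\end{align*}
By block inversion, $V_C$ and $V_I$ are the asymptotic variances in Theorems 4 and 2 of Zhou et al.\ (2020). We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, $e_j$ for the $j$th coordinate vector, and $z_\alpha$ for the upper $\alpha$ quantile of the standard normal distribution function $\Phi$. Our tuning parameters are
\[
L=\log(p/n),\qquad \eta=\{\min(L,\log n)\}^{-1/2},\qquad \lambda=4(1+2\eta)L/(1-\eta)^2 .
\]

We use the following facts about the bounded normal mean problem (Casella and Strawderman, 1981; Donoho et al., 1990). The function $\rho$ increases continuously from $\rho(0)=0$ to $\rho(\infty)=1$, and $0<\rho(\kappa)\le\kappa^2/(1+\kappa^2)$ for $0<\kappa<\infty$. For finite $\kappa$, a minimax rule $\psi_\kappa$ is the posterior mean under a finitely supported least favourable prior, and is therefore Lipschitz. For $\kappa\le1$ it is $\psi_\kappa(z)=\kappa\tanh(\kappa z)$.

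\subsection{Intuitions}

Take $q=1$ and $\alpha_1=0$. The error of ordinary least squares contains a multiple of $\sum_iU_i\epsilon_{1i}$, which contributes $\delta_C^2$ to its variance. The whole efficiency gain comes from estimating this term and subtracting it. Beyond the ultra-sparse regime the estimate is biased, and after standardization it behaves like $Z\sim N(\theta,1)$ with $\theta$ unknown. If $|\theta|$ has a known bound, we can estimate $\theta$ from $Z$ and correct for it, which leads to \eqref{eq:main}.

The first difficulty is to make that bound as small as possible. Let $R(z)$ be the $\ell_0$-penalized residual sum of squares from regressing $z$ on the mediators. Adding a combination of $s$ mediators to $z$ changes $R(z)$ by at most $\lambda s$, for every design. If $r$ stands in for the standardized $U_i$ and $y$ is the standardized outcome, then $\{R(r+y)-R(r-y)\}/4$ estimates the inner product of $r$ with the noise in $y$. When the noise is symmetric, the overfitting in the two regressions cancels on average, apart from the effect of the signal. The bias is thus at most $\lambda s/4\approx sL$.

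The second difficulty is that $\theta$ depends on the mediators. It could be correlated with the part of the least squares error that is due to $E_i$. We remove this dependence by rotating the data.

\subsection{Preliminary steps}

\emph{Pilot fit.} Set aside $n_0=\lfloor n^{3/4}\rfloor$ observations. On them, let $(\tilde\alpha_0,\tilde\alpha_1)$ be the least squares fit of the outcome model with at most $m=\lfloor n^{5/8}/L\rfloor$ mediators. Let $\tilde\sigma_1$ be $1+\eta$ times its root mean squared residual. Put $X_i=(S_i^\top,G_i^\top\tilde\alpha_0)^\top$, and let $\tilde\Sigma_X$ be the pilot second moment matrix of the $X_i$. Let $\tilde\sigma_2^2$ be the pilot mean squared residual from regressing $G_i^\top\tilde\alpha_0$ on $S_i$.

From now on $S$, $G$, $Y$, $X$, $E$ and $\epsilon_1$ hold the other $n_1=n-n_0$ observations as rows, and $\tilde b_{OLS}=e_1^\top(S^\top S)^{-1}S^\top Y$.

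\emph{Rotation.} Let $n_2=n_1-q-1$. Let $X^\circ$ be the $n_2\times(q+1)$ matrix with top block $\{(1-\eta)n\tilde\Sigma_X\}^{1/2}$ and zeros below. With probability tending to one, $X^\top X-X^{\circ\top}X^\circ$ is positive semi-definite. Stacking $X^\circ$ on the square root of this difference gives a matrix with the same Gram matrix as $X$. Hence there is an $n_2\times n_1$ matrix $\Pi_0$ with orthonormal rows, depending only on $X$ and $X^\circ$, such that $\Pi_0X=X^\circ$. Draw $H$ uniformly from the orthogonal matrices that fix the columns of $X$, and put
\[
\Pi=\Pi_0H,\qquad (S^\circ,G^\circ,Y^\circ)=\Pi\,(S,G,Y),\qquad h=nS^\circ(S^{\circ\top}S^\circ)^{-1}e_1,\qquad \hat v=\|h\|^2/n .
\]

\emph{Polarization.} For $J\subset\{1,\dots,p\}$, let $P_J$ project onto the columns of $G^\circ$ indexed by $J$. Define
\[
\Psi(r)=\sum_J\exp\Big\{\frac{1-\eta}{2}\|P_Jr\|^2-(1+\eta)L|J|\Big\},\qquad
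\mathcal K=\{r:\|r\|^2=n,\ \Psi(r)\le \exp(\eta^3n)\}.
\]
Informally, $\mathcal K$ contains the vectors that sparse sets of mediators fit no better than they fit noise. For $r\in\mathcal K$ define
\begin{equation}\label{eq:T}
R(z)=\min_a\{\|z-G^\circ a\|^2+\lambda\|a\|_0\},\qquad T_r(y)=\{R(r+y)-R(r-y)\}/4 .
\end{equation}
All optimizers are chosen measurably. If any step is infeasible, we return $\tilde b_{OLS}$.

\subsection{Inference under complete mediation}

Let $\hat r$ maximize $h^\top r$ over $\mathcal K$, and put
\[
Z=n^{-1/2}T_{\hat r}(Y^\circ/\tilde\sigma_1),\qquad \hat\delta_C=\tilde\sigma_1h^\top\hat r/n,\qquad \hat V_C=(\tilde\sigma_1^2+\tilde\sigma_2^2)\hat v-\hat\delta_C^2 .
\]
Given a function $\psi$, our estimator is
\begin{equation}\label{eq:complete}
\tilde b=\tilde b_{OLS}-n^{-1/2}\hat\delta_C\{Z-\psi(Z)\}.
\end{equation}
For point estimation we take $\psi=\psi_\kappa$. For intervals and tests we use the linear versions $\tilde b_w=\tilde b_{OLS}-n^{-1/2}wZ$, with $w\in[0,\hat\delta_C]$ and estimated variance $\hat V_w=\hat V_C+(\hat\delta_C-w)^2$.

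\subsection{Inference under incomplete mediation}

For $j=1,\dots,q$, let $(d_j,r_j)$ minimize $d>0$ subject to $r\in\mathcal K$ and $dS^{\circ\top}r=ne_j$. Starting from $a^{(0)}=\tilde\alpha_1$, iterate
\[
a_j^{(k+1)}=a_j^{(k)}+n^{-1}\tilde\sigma_1d_j\,T_{r_j}\{(Y^\circ-S^\circ a^{(k)})/\tilde\sigma_1\},\qquad j=1,\dots,q .
\]
Our estimator is $\hat b=\tilde b_{OLS}-a_1^{(n)}$. We put $\hat\delta_I=\tilde\sigma_1d_1$ and $\hat V_I=(\tilde\sigma_2^2-\tilde\sigma_1^2)\hat v+\hat\delta_I^2$.

\subsection{Connections to existing work}

Combining an unbiased estimator with a more precise but biased one through a normal mean problem goes back to Bickel (1984); see also Armstrong et al.\ (2023) and Lin et al.\ (2026). There the size of the bias is an input or a sensitivity parameter. Here it must be derived from sparsity, and the work lies in showing that $\kappa$ is both attainable and unavoidable. Our intervals follow the bias-aware construction of Donoho (1994), which Armstrong et al.\ (2020) developed for regression under convex constraints.

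Choosing weights by an optimization for which an oracle is feasible is the strategy of Javanmard and Montanari (2014) and Athey et al.\ (2018). Our constraint set $\mathcal K$ replaces their $\ell_\infty$ constraints. Estimating a covariance by polarization is classical (Gnanadesikan and Kettenring, 1972), and design-free risk bounds for $\ell_0$ penalties appear in Birg\'e and Massart (2001). We have not seen the two combined as in \eqref{eq:T}. Our lower bound hides a sparse direction in the design covariance, as in Ren et al.\ (2015) and Cai and Guo (2017), and uses the truncated second moment method of Ingster (1997).

\section{Theoretical results}

\subsection{Complete mediation}

\begin{assumption}\label{a:model}
The errors $E_i$ are Gaussian and $\|\alpha_0\|_0\le s$. For a constant $M$, the quantities $\E\|S_i\|^4$, $\E\epsilon_{1i}^4$ and $\sigma_2^2$ are at most $M$, while $\sigma_1^2$ and the eigenvalues of $\Sigma_U$ are at least $1/M$.
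\end{assumption}

\begin{assumption}\label{a:rate}
We have $1\le s\le p$, $p/n\to\infty$ and $sL/n^{1/2}\to\kappa\in[0,\infty]$.
\end{assumption}

The condition on $\Sigma_U$ says that the mediators do not determine the exposures. The matrix $\Sigma_E$ may be singular, $\gamma$ and $\Omega$ may be dense, and the exposures may be discrete. If $p/n$ does not diverge, the upper bounds apply after appending mediators that are identically zero.

The following finite-sample result is the basis of the upper bounds.

\begin{proposition}\label{p:T}
Let $\eta\le1/2$. Fix any matrix $G^\circ$, any $r\in\mathcal K$, any $a$ with $\|a\|_0\le s$ and any $t\in(0,1]$. Let $y=G^\circ a+t\xi$ with $\xi\sim N(0,I)$. There are a constant $B$ with $|B|\le\lambda s/4$ and a random variable $\Lambda\ge0$ with $\E\Lambda^2\le4\lambda s/\eta+32\eta^2n$ such that
\begin{align}
\E\{T_r(y)-t\,r^\top\xi-B\}^2&\le \E\Lambda^2,\label{eq:T1}\\
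|T_r(y+f)-T_r(y)-r^\top f|&\le(\Lambda+2\|f\|/\eta)\|f\|\quad\text{for all }f.\label{eq:T2}
\end{align}
\end{proposition}

For finite $\kappa$ we have $\lambda s/(4n^{1/2})\to\kappa$ and $\E\Lambda^2=o(n)$. The next results hold along every sequence of laws satisfying Assumption~\ref{a:model}, and hence uniformly. Independence is understood on an enlarged probability space, after modification on an event of vanishing probability.

\begin{theorem}\label{t:complete}
Let $\alpha_1=0$, and let Assumptions \ref{a:model} and \ref{a:rate} hold with $\kappa<\infty$. There are a random $\theta\in[-\kappa,\kappa]$ and a pair $(\zeta_1,\zeta_2)\sim N(0,I_2)$, independent of $(\theta,\hat V_C,\hat\delta_C)$, such that $Z=\zeta_2+\theta+o_P(1)$ and, for every Lipschitz $\psi$,
\begin{equation}\label{eq:exp}
n^{1/2}(\tilde b-\beta)=\hat V_C^{1/2}\zeta_1+\hat\delta_C\{\psi(\zeta_2+\theta)-\theta\}+o_P(1).
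\end{equation}
Moreover $\hat V_C+\hat\delta_C^2=V_{OLS}+o_P(1)$ and $\hat\delta_C\ge\delta_C-o_P(1)$. For $\psi=\psi_\kappa$ and every $K<\infty$,
\[
\E\min\{n(\tilde b-\beta)^2,K\}\le V_C+\delta_C^2\rho(\kappa)+o(1).
\]
\end{theorem}

At $\kappa=0$ the error is $\hat V_C^{1/2}\zeta_1+o_P(1)$, with $\hat V_C\le V_C+o_P(1)$. For Gaussian $E_i$, this recovers the efficiency in Theorem 4 of Zhou et al.\ (2020) without their conditions on the precision matrix, on $\Omega$, or on the design for the scaled lasso. We state an inequality because a dense $\Omega$ can permit a smaller variance; compare van de Geer (2019). For $\kappa>0$, Theorem~\ref{t:complete} extends their comparison with ordinary least squares past the ultra-sparse regime. For example, $\rho(1)\approx0.45$, so more than half of the gain remains when $sL=n^{1/2}$.

Let $\chi(V,B)$ be the $1-\alpha$ quantile of $|N(B,V)|$. For $\tau>0$ define $D_\kappa(\tau)>0$ by
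\[
D_\kappa(\tau)^2=\min_{|\theta|\le2\kappa}\big\{(\tau-\delta_C\theta)^2/V_C+\theta^2\big\}.
\]

\begin{corollary}\label{c:tests}
In Theorem~\ref{t:complete}, suppose also that $\sigma_2^2\ge1/M$.

(a) Let $w$ minimize $\chi(\hat V_w,\kappa w)$. The interval $\tilde b_w\pm n^{-1/2}\chi(\hat V_w,\kappa w)$ has asymptotic coverage at least $1-\alpha$. With probability tending to one, its length is at most a fixed fraction, less than one, of the length of the ordinary least squares interval.

(b) Let $w$ maximize $(\tau-2\kappa w)/\hat V_w^{1/2}$. Reject $\beta\le\beta^*$ when $n^{1/2}(\tilde b_w-\beta^*)>\kappa w+z_\alpha\hat V_w^{1/2}$. This test has asymptotic level $\alpha$. Its power is at least $\Phi\{D_\kappa(\tau)-z_\alpha\}-o(1)$ whenever $\beta\ge\beta^*+\tau n^{-1/2}$.
\end{corollary}

The condition on $\sigma_2$ keeps the limit nondegenerate. Without it, including when $\alpha_0$ and $\gamma$ both vanish, \eqref{eq:exp} shows that the interval is valid after widening by any fixed positive multiple of $n^{-1/2}$.

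\subsection{Incomplete mediation}

\begin{theorem}\label{t:incomplete}
Let Assumptions \ref{a:model} and \ref{a:rate} hold with $\kappa<\infty$. There are a random $\theta\in[-\kappa,\kappa]$ and $\zeta_1\sim N(0,1)$, independent of $(\theta,\hat V_I,\hat\delta_I)$, such that
\[
n^{1/2}(\hat b-\beta)=\hat V_I^{1/2}\zeta_1-\hat\delta_I\theta+o_P(1),\qquad \hat V_I\le V_I+o_P(1),\qquad\hat\delta_I\le\delta_I+o_P(1).
\]
Hence $\E\min\{n(\hat b-\beta)^2,K\}\le V_I+\delta_I^2\kappa^2+o(1)$ for every $K<\infty$.
\end{theorem}

Here the bias is confounded with the direct effect and cannot be estimated. This is why $\kappa^2$ replaces the bounded function $\rho(\kappa)$.

\subsection{Optimal risk and power}

We now show that these bounds cannot be improved, even near a given Gaussian law and even if $\Omega$ is known to be sparse. Every nonsingular centred Gaussian law of $(G_i,S_i,Y_i)$ satisfies \eqref{eq:model}.

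\begin{assumption}\label{a:base}
The law $P^*=P_n^*$ of $(G_i,S_i,Y_i)$ is centred Gaussian, and its covariance matrix has eigenvalues in $[1/M,M]$. Under $P^*$, the vector $\alpha_0$ and the rows of $\Omega$ are supported on a set $A$ with $|A|=o(s)$. The quantities $V_C$, $V_I$, $\delta_C$ and $\delta_I$ converge, and we use the same symbols for their limits.
\end{assumption}

Let $\mathcal N_I$ be the set of centred Gaussian laws whose covariance matrix is within $n^{-1/5}$ of that of $P^*$ in spectral norm, and for which $\alpha_0$ and each row of $\Omega$ have at most $s$ nonzero entries. If $P^*$ has $\alpha_1=0$, let $\mathcal N_C$ be the laws in $\mathcal N_I$ with $\alpha_1=0$. Define
\[
\mathcal R_C=\sup_{K<\infty}\ \liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{P\in\mathcal N_C}\E_P\min[n\{\hat\beta-\beta(P)\}^2,K],
\]
where $\hat\beta$ ranges over all estimators, possibly randomized. Define $\mathcal R_I$ likewise from $\mathcal N_I$.

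\begin{theorem}\label{t:lower}
Let Assumptions \ref{a:rate} and \ref{a:base} hold. Put $c=1$ if $\log p/\log n\to\infty$, and $c=1/2$ otherwise.

(a) If $P^*$ has $\alpha_1=0$, then
\[
V_C+\delta_C^2\,\rho(c\kappa)\ \le\ \mathcal R_C\ \le\ V_C+\delta_C^2\,\rho(\kappa).
\]

(b) Suppose also that $\sigma_2^2\ge1/M$ under $P^*$, and let $\beta^*=\beta(P^*)$. Consider any tests with asymptotic level $\alpha$ over the laws in $\mathcal N_C$ with $\beta\le\beta^*$. Their minimum power over the laws in $\mathcal N_C$ with $\beta\ge\beta^*+\tau n^{-1/2}$ is at most $\Phi\{D_{c\kappa}(\tau)-z_\alpha\}+o(1)$.

(c) For any $\alpha_1$, we have $V_I+\delta_I^2c^2\kappa^2\le\mathcal R_I\le V_I+\delta_I^2\kappa^2$.
\end{theorem}

Thus, whenever $p/n\to\infty$, we have $\mathcal R_C=V_C$ if and only if $\kappa=0$, and $\mathcal R_C<V_{OLS}$ if and only if $\kappa<\infty$. When $c=1$ all three bounds are exact.

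Testing behaves differently from estimation. The unconstrained minimizer in the definition of $D_\kappa$ is $\tau\delta_C/V_{OLS}$, with value $\tau^2/V_{OLS}$. So when $c=1$, some test has greater minimum power than ordinary least squares if and only if
\[
\kappa<\tau\delta_C/(2V_{OLS}).
\]
Beyond this finite threshold the mediators still reduce the squared error, but they do not improve the guaranteed power at separation $\tau n^{-1/2}$.

\section{Discussion}

Three questions remain. First, when $p$ is polynomial in $n$, our upper and lower bounds differ by a factor of two in $\kappa$. Second, the pilot fit, the set $\mathcal K$ and the function $R$ all involve subset searches, and we do not know whether \eqref{eq:main} is attainable in polynomial time. Third, for non-Gaussian $E_i$ our theorems do not replace those of Zhou et al.\ (2020). Proposition~\ref{p:T} holds for every design, but the rotation step and the bound on $\hat\delta_C$ use normality.

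Under complete mediation, the sparsity bound enters only through the choice of $\psi$ or $w$ and the critical values. An analyst can therefore compute $Z$, $\hat V_C$ and $\hat\delta_C$ once and report how the conclusions vary with the assumed number of active mediators.

\appendix

\section{Proofs of the upper bounds}

Throughout, $\eta\to0$, $\eta\ge(\log n)^{-1/2}$ and $\eta L\ge1/\eta$.

\subsection{Proof of Proposition \ref{p:T}}

Define
\[
W=\log\sum_J\exp\Big\{\frac{1-\eta}{2}\big(\|P_Jr\|^2+t^2\|P_J\xi\|^2\big)-(1+2\eta)L|J|\Big\}.
\]
The empty set contributes one to the sum, so $W\ge0$. We have
\[
\E\exp\{(1-\eta)t^2\|P_J\xi\|^2/2\}\le\eta^{-|J|/2}\le\exp(\eta L|J|).
\]
Hence $\E\exp W\le\Psi(r)$, and $\E W\le\eta^3n$ by Jensen's inequality. Bounding each term of the sum by $\exp W$ gives, for all $J$ and both signs,
\begin{equation}\label{eq:noise}
\frac{\|P_J(r\pm t\xi)\|^2}{1-\eta}\le\frac{2(\|P_Jr\|^2+t^2\|P_J\xi\|^2)}{1-\eta}\le\lambda|J|+16W .
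\end{equation}
Put $\Lambda^2=(4\lambda s+32W)/\eta$, which has the stated expectation bound.

Let $\mu=G^\circ a$ and $z=r\pm t\xi$. Let $\hat a$ attain $R(\mu+z+f)$, and put $\Delta=G^\circ\hat a-\mu$. Let $J$ be the union of the supports of $a$ and $\hat a$. Comparing $\hat a$ with $a$ and using \eqref{eq:noise},
\begin{align*}
\|\Delta\|^2+\lambda\|\hat a\|_0&\le2(P_Jz)^\top\Delta+2f^\top\Delta+\lambda s\\
&\le(1-\eta)\|\Delta\|^2+\lambda(\|\hat a\|_0+s)+16W+\frac\eta2\|\Delta\|^2+\frac2\eta\|f\|^2+\lambda s .
\end{align*}
Therefore
\begin{equation}\label{eq:fit}
\|\Delta\|\le\Lambda+2\|f\|/\eta .
\end{equation}
The same holds with $-\mu$ in place of $\mu$.

Now define
\[
g_\mu(z)=\|z\|^2-R(\mu+z)=\max_{a'}\{2z^\top(G^\circ a'-\mu)-\|G^\circ a'-\mu\|^2-\lambda\|a'\|_0\}.
\]
This function is convex, and $2\Delta$ is a subgradient at $z+f$. By the definition of $T_r$,
\[
T_r(y+f)=r^\top(t\xi+f)-\{g_\mu(r+t\xi+f)-g_{-\mu}(r-t\xi-f)\}/4 .
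\]
The increment of a convex function over a segment is bounded using its subgradients at the two ends, so \eqref{eq:fit} gives \eqref{eq:T2}.

The Gaussian Poincar\'e inequality states that $\mathrm{var}\,g(\xi)\le\E\|\nabla g(\xi)\|^2$ for locally Lipschitz $g$. It shows that $g_\mu(r+t\xi)$ and $g_{-\mu}(r-t\xi)$ each have variance at most $4\E\Lambda^2$. Thus \eqref{eq:T1} holds with
\[
B=\E\{g_{-\mu}(r-t\xi)-g_\mu(r+t\xi)\}/4=\E\{R(r+t\xi+\mu)-R(r+t\xi-\mu)\}/4,
\]
where the second equality uses the symmetry of $\xi$. The two arguments of $R$ differ by $G^\circ(2a)$. Since $\|\cdot\|_0$ is subadditive, the two values differ by at most $\lambda s$. \qed

\subsection{Three lemmas}

Here Assumptions \ref{a:model} and \ref{a:rate} hold with $\kappa<\infty$. Multiplicative errors between matrices are meant in the sense of quadratic forms. Since $\Sigma_{SS}-\Sigma_U$ is positive semi-definite, every linear function of $(S_i,E_i,\epsilon_{1i})$ has bounded kurtosis. Let $\Sigma_X$ be the covariance matrix of a new $X_i$ given the pilot sample.

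\begin{lemma}\label{l:pilot}
We have $\|\tilde\alpha_1-\alpha_1\|=o_P(\eta^2)$ and $(\tilde\alpha_0-\alpha_0)^\top\Sigma_E(\tilde\alpha_0-\alpha_0)=o_P(1)$. Also $\tilde\sigma_1=\sigma_1+o_P(1)$, $\tilde\sigma_2=\sigma_2+o_P(1)$ and $\tilde\Sigma_X=\{1+o_P(\eta)\}\Sigma_X$. With probability tending to one, $\tilde\sigma_1\ge\sigma_1$ and $X^\top X-X^{\circ\top}X^\circ$ is positive semi-definite.
\end{lemma}

\begin{proof}
Consider linear forms in $(S_i,\epsilon_{1i},E_i)$ that involve at most $2m$ components of $E_i$. We claim that, uniformly, their pilot mean squares are $1+O_P(n^{-1/20})$ times their variances.

The block of $(S_i,\epsilon_{1i})$ is handled by Chebyshev's inequality. For the other blocks, fix the components of $E_i$ and whiten them. A $k\times l$ standard Gaussian matrix with $k\ge l$ has all singular values within $l^{1/2}+x$ of $k^{1/2}$, with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). Apply this to the whitened errors, and to their cross products with an orthonormal basis for the pilot columns of $(S_i,\epsilon_{1i})$, which are independent of them. Take $x^2=6m\log p$ and a union bound over at most $p^{2m}$ supports. The claim follows because $m\log p/n_0=O(n^{-1/8}\log n)$.

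For large $n$ we have $m\ge s$. The residual at any candidate $(a_0,a_1)$ is then such a linear form, with variance $\sigma_1^2+\mathcal E$, where
\[
\mathcal E=\E\{G_i^\top(a_0-\alpha_0)+S_i^\top(a_1-\alpha_1)\}^2 .
\]
So the least squares fit has $\mathcal E=O_P(n^{-1/20})$ and mean squared residual $\sigma_1^2+O_P(n^{-1/20})$. Now $\mathcal E$ is at least $(a_0-\alpha_0)^\top\Sigma_E(a_0-\alpha_0)$, and at least $(a_1-\alpha_1)^\top\Sigma_U(a_1-\alpha_1)$. This gives the statements about $\tilde\alpha_0$, $\tilde\alpha_1$ and $\tilde\sigma_1$.

The claim also gives $\tilde\Sigma_X=\{1+O_P(n^{-1/20})\}\Sigma_X$, and hence $\tilde\sigma_2^2=\{1+o_P(1)\}\tilde\alpha_0^\top\Sigma_E\tilde\alpha_0$. Finally, $X^\top X/n=\{1+O_P(n^{-1/4})\}\Sigma_X$ by Chebyshev's inequality.
\end{proof}

In particular $\hat v=v+o_P(1)$. Let $\mathcal F$ be generated by the pilot sample and $G^\circ$. Note that $S^\circ$ is a function of the pilot sample.

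\begin{lemma}\label{l:rotate}
There are $\zeta\sim N(0,1)$ and $\xi\sim N(0,I_{n_2})$, independent of each other and of $\mathcal F$, with the following properties. First, $\Pi\epsilon_1=\sigma_1\xi+f$, where $\|f\|=O_P(1)$ and $r^\top f=o_P(n^{1/2})$ for every $\mathcal F$-measurable $r$ with $\|r\|^2=n$. Second,
\begin{equation}\label{eq:ols}
n^{1/2}(\tilde b_{OLS}-\beta-e_1^\top\alpha_1)=\tilde\sigma_2\hat v^{1/2}\zeta+\tilde\sigma_1n^{-1/2}h^\top\xi+o_P(1).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the pilot sample. The variable $E_i^\top\tilde\alpha_0$ is linear in $X_i$. Regressing $E_i$ on it gives $G=XC+\bar G$, where $C$ is fixed and $\bar G$ has independent, identically distributed centred Gaussian rows, independent of $(X,H,\epsilon_1)$. Thus
\[
G^\circ=X^\circ C+\Pi\bar G .
\]
If the rotation is infeasible, take this display as the definition of $G^\circ$, with a fixed $\Pi_0$. The law of $\Pi\bar G$ given $(X,H,\epsilon_1)$ does not depend on these variables. So $G^\circ$ is independent of them.

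Let $P_X$ project onto the columns of $X$. Then $H\epsilon_1=P_X\epsilon_1+\|(I-P_X)\epsilon_1\|\,u$, where $u$, given $(X,\epsilon_1)$, is uniform on the unit sphere of the orthogonal complement. By bounded kurtosis, the largest diagonal entry of $P_X$ is $o_P(1)$. Given $X$, the Lindeberg central limit theorem and Strassen's coupling theorem provide a standard Gaussian vector $\xi_X$ in the column space of $X$, independent of $u$, with $\|P_X\epsilon_1-\sigma_1\xi_X\|=o_P(1)$.

Let $\ell^2$ be a further independent chi-squared variable with $n_1-\mathrm{rank}(X)$ degrees of freedom. Then $\xi'=\xi_X+\ell u$ is $N(0,I_{n_1})$ given $X$, and the fourth moment bound gives $\|(I-P_X)\epsilon_1\|-\sigma_1\ell=O_P(1)$. Put $\xi=\Pi_0\xi'$. Then $f$ is the sum of a vector of norm $o_P(1)$ and an $O_P(1)$ multiple of $\Pi_0u$. Since $u$ is independent of $G^\circ$ given $X$, we have $r^\top\Pi_0u=O_P(1)$. This proves the first property.

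Let $h'=nS(S^\top S)^{-1}e_1$, so that the left side of \eqref{eq:ols} is $n^{-1/2}h'^\top(\epsilon_1+E\alpha_0)$. Since $\Pi_0S=S^\circ$, we have $h'^\top\Pi_0^\top h=\|h'\|^2$, and therefore
\[
\|h'-\Pi_0^\top h\|^2=\|h\|^2-\|h'\|^2=o_P(n).
\]
As $h'$ lies in the column space of $X$, it follows that $h'^\top\epsilon_1=\sigma_1h^\top\xi+o_P(n^{1/2})$. By Lemma~\ref{l:pilot}, $h'^\top E(\alpha_0-\tilde\alpha_0)=o_P(n^{1/2})$. Finally,
\[
h'^\top E\tilde\alpha_0=\|h'\|(\tilde\alpha_0^\top\Sigma_E\tilde\alpha_0)^{1/2}\zeta,
\]
where $\zeta$ is standard normal and a function of $X$. If the variance factor vanishes, take $\zeta$ to be an independent normal variable. Thus $\zeta$, $\xi$ and $G^\circ$ are independent given the pilot sample, and Lemma~\ref{l:pilot} gives \eqref{eq:ols}.
\end{proof}

\begin{lemma}\label{l:feasible}
With probability tending to one the optimizations defining $\hat r$ and the $r_j$ are feasible. Moreover $\hat\delta_C\ge\delta_C-o_P(1)$, and $d_j^2\le(\Sigma_U^{-1})_{jj}+o_P(1)$ for each $j$.
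\end{lemma}

\begin{proof}
Condition on the pilot sample. Let $F$ have rows $F_i=(G_i^\top\Omega^\top,G_i^\top\tilde\alpha_0)$. Let $Q$ project onto the orthogonal complement of the columns of $\Pi F$, and put $\hat\Sigma_U=S^{\circ\top}QS^\circ/n$.

As in the previous proof, $\Pi(S,F)$ is a fixed linear image of $X^\circ$ plus a matrix with independent Gaussian rows and a bounded number of columns. Lemma~\ref{l:pilot} and Chebyshev's inequality show that its Gram matrix, divided by $n$, is $1+o_P(1)$ times the covariance matrix of $(S_i^\top,F_i)$. Minimizing the quadratic forms over the coefficients of $F$ gives $\hat\Sigma_U=\Sigma_U+o_P(1)$.

Let $\check G_i$ be the residual from the best linear prediction of $G_i$ by $F_i$. It is uncorrelated with $F_i$ and with $U_i$, and hence with $S_i$. It is therefore a linear function of $E_i$ alone, and it is uncorrelated with the part of $F_i$ that depends on $E_i$. By normality, $\check G_i$ is independent of $(S_i,F_i)$. Since $X$ is a function of $(S,F)$, the law of $G^\circ$ given $(S,F,\Pi)$ is invariant under rotations that fix the columns of $\Pi F$.

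Let $w\ne0$ be a function of $(S,F,\Pi)$, and put $r_w=n^{1/2}QS^\circ w/\|QS^\circ w\|$. By the invariance, $\Psi(r_w)$ has the law of $\Psi(n^{1/2}Qg/\|Qg\|)$, where $g\sim N(0,I_{n_2})$ is independent of everything else. Since $\|Qg\|^2/n=1+O_P(n^{-1/4})$, with probability tending to one the latter is at most
\[
\sum_J\exp\{(1-\eta/2)\|P_JQg\|^2/2-(1+\eta)L|J|\}.
\]
Using $p\exp(-L)=n$ and $\eta L\ge1/\eta$, the expectation of this sum is at most
\[
\big[1+(2/\eta)^{1/2}\exp\{-(1+\eta)L\}\big]^p\le\exp\{n(2/\eta)^{1/2}\exp(-1/\eta)\}\le\exp(\eta^3n/2)
\]
for large $n$. By Markov's inequality, $r_w\in\mathcal K$ with probability tending to one.

Taking $w=n(S^{\circ\top}S^\circ)^{-1}e_1$ gives $h^\top r_w/n=(w^\top\hat\Sigma_Uw)^{1/2}=\delta_C/\sigma_1+o_P(1)$. Taking $w=\hat\Sigma_U^{-1}e_j$ gives $dS^{\circ\top}r_w=ne_j$ with $d^2=(\hat\Sigma_U^{-1})_{jj}$. The optimizers do at least as well as these feasible points.
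\end{proof}

\subsection{Proofs of Theorem \ref{t:complete}, Corollary \ref{c:tests} and Theorem \ref{t:incomplete}}

Let $r\in\mathcal K$ be $\mathcal F$-measurable. Apply Proposition~\ref{p:T} conditionally on $\mathcal F$, with $a=\alpha_0/\tilde\sigma_1$ and $t=\sigma_1/\tilde\sigma_1$. Let $\theta_r$ be $n^{-1/2}B$ truncated to $[-\kappa,\kappa]$, which is $\mathcal F$-measurable. Then $\Lambda=o_P(n^{1/2})$, and for $y=G^\circ a+t\xi$,
\begin{equation}\label{eq:Tr}
n^{-1/2}T_r(y)=n^{-1/2}r^\top\xi+\theta_r+o_P(1).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:complete}]
Here $Y^\circ/\tilde\sigma_1=y+f/\tilde\sigma_1$. By \eqref{eq:T2}, \eqref{eq:Tr} and Lemma~\ref{l:rotate}, $Z=\zeta_2+\theta+o_P(1)$ with $\zeta_2=n^{-1/2}\hat r^\top\xi$ and $\theta=\theta_{\hat r}$. Write $h=(h^\top\hat r/n)\hat r+h_\perp$, where $h_\perp$ is orthogonal to $\hat r$. Then \eqref{eq:ols} becomes
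\[
n^{1/2}(\tilde b_{OLS}-\beta)=\{\tilde\sigma_2\hat v^{1/2}\zeta+\tilde\sigma_1n^{-1/2}h_\perp^\top\xi\}+\hat\delta_C\zeta_2+o_P(1).
\]
Given $\mathcal F$, the term in braces is $N(0,\hat V_C)$ and independent of $\zeta_2$. Call it $\hat V_C^{1/2}\zeta_1$. Substitution in \eqref{eq:complete} gives \eqref{eq:exp}. The statements about $\hat V_C$ and $\hat\delta_C$ follow from Lemmas \ref{l:pilot} and \ref{l:feasible}.

For $\psi=\psi_\kappa$, the conditional second moment of the leading terms in \eqref{eq:exp} is at most
\[
\hat V_C+\hat\delta_C^2\rho(\kappa)\le V_{OLS}-\{1-\rho(\kappa)\}\delta_C^2+o_P(1).
\]
The truncated loss is bounded and Lipschitz, so the remainder in \eqref{eq:exp} is negligible. The conditional Jensen inequality gives the risk bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:tests}]
For $\mathcal F$-measurable $w\in[0,\hat\delta_C]$, the preceding proof gives
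\[
n^{1/2}(\tilde b_w-\beta)=\hat V_C^{1/2}\zeta_1+(\hat\delta_C-w)\zeta_2-w\theta+o_P(1).
\]
Given $\mathcal F$, the leading terms are normal, with variance $\hat V_w$ and mean at most $\kappa w$ in absolute value. Also $\hat V_w\ge\tilde\sigma_2^2\hat v$ is bounded away from zero in probability. The coverage and level statements follow. The conditional power is at least $\Phi\{(\tau-2\kappa w)/\hat V_w^{1/2}-z_\alpha\}-o_P(1)$.

For any nonrandom $w\in[0,\delta_C]$, the feasible value $\min(w,\hat\delta_C)=w+o_P(1)$ has estimated variance at most
\[
V_{OLS}-2w\delta_C+w^2+o_P(1)=V_C+(\delta_C-w)^2+o_P(1).
\]
Since $\chi(V,B)=z_{\alpha/2}V^{1/2}+O(B^2)$ and $\delta_C$ is bounded away from zero, a small fixed $w$ proves the length statement.

For the power, take $w=0$ if $2\kappa V_{OLS}\ge\tau\delta_C$. Otherwise take $w=\delta_C-2\kappa V_C/(\tau-2\kappa\delta_C)$, which lies in $(0,\delta_C]$. In both cases $(\tau-2\kappa w)/\{V_C+(\delta_C-w)^2\}^{1/2}=D_\kappa(\tau)$.
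\end{proof}

\begin{proof}[Proof of Theorem \ref{t:incomplete}]
Let $u^{(k)}=a^{(k)}-\alpha_1$. The argument of $T_{r_j}$ at step $k$ is $y+(f-S^\circ u^{(k)})/\tilde\sigma_1$. Define $u^*$ by
\[
u_j^*=n^{-1}d_j\{\tilde\sigma_1T_{r_j}(y)+r_j^\top f\},
\]
so that $\|u^*\|=O_P(n^{-1/2})$. By \eqref{eq:T2} and $d_jS^{\circ\top}r_j=ne_j$, there is $\varepsilon_n=o_P(1)$, not depending on $k$, such that
\[
\|u^{(k+1)}-u^*\|\le\varepsilon_n(n^{-1/2}+\|u^{(k)}\|)\qquad\text{whenever }\|u^{(k)}\|\le\eta^2 .
\]
By Lemma~\ref{l:pilot}, $\|u^{(0)}\|=o_P(\eta^2)$. Induction shows that, with probability tending to one,
\[
\|u^{(k)}\|\le2\|u^*\|+n^{-1/2}+2^{-k}\|u^{(0)}\|\le\eta^2\quad\text{for all }k.
\]
Hence $u^{(n)}=u^*+o_P(n^{-1/2})$. Combining this with \eqref{eq:ols} and \eqref{eq:Tr},
\[
n^{1/2}(\hat b-\beta)=\tilde\sigma_2\hat v^{1/2}\zeta+\tilde\sigma_1n^{-1/2}(h-d_1r_1)^\top\xi-\hat\delta_I\theta_{r_1}+o_P(1).
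\]
Since $d_1h^\top r_1=n\hat v$, the first two terms are $N(0,\hat V_I)$ given $\mathcal F$. Lemmas \ref{l:pilot} and \ref{l:feasible} bound $\hat V_I$ and $\hat\delta_I$. The risk bound follows as in Theorem~\ref{t:complete}.
\end{proof}

\section{Proof of Theorem \ref{t:lower}}

The laws in $\mathcal N_I$ satisfy Assumption~\ref{a:model} with a larger $M$, and their variance parameters converge uniformly to those of $P^*$. The upper bounds therefore follow from Theorems \ref{t:complete} and \ref{t:incomplete}, or from ordinary least squares when $\kappa=\infty$. We prove the lower bounds together. Let $(V,\delta,\iota)$ be $(V_C,\delta_C,1)$ under complete mediation and $(V_I,\delta_I,0)$ otherwise.

\subsection{A family of Gaussian laws}

In this subsection $G$, $S$ and $Y$ denote one observation, and all coefficients are those of $P^*$. Let $W=(G_A,S,Y)$, and let $\bar G$ be the residual from regressing $G_{A^c}$ on $G_A$. Under $P^*$, the vector $\bar G$ is independent of $W$, and its covariance matrix $\bar\Sigma$ has eigenvalues in $[1/M,M]$.

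Regard $U$, $\epsilon_1$ and $\epsilon_2$ as fixed linear functions of $W$. Put $\bar\epsilon=\epsilon_1/\sigma_1$. Put $\bar u=\sigma_1e_1^\top\Sigma_{SS}^{-1}U/\delta$ if $\iota=1$, and $\bar u=\sigma_1e_1^\top\Sigma_U^{-1}U/\delta$ if $\iota=0$. Under $P^*$ these are independent standard normal variables. Define
\[
\phi_0=e_1^\top\Sigma_{SS}^{-1}S(\epsilon_1+\epsilon_2),\qquad\phi=\phi_0-\delta\bar u\bar\epsilon .
\]
Direct calculation gives $\E\phi_0^2=V_{OLS}$. It also gives $\E(\phi_0\bar u\bar\epsilon)=\delta$ if $\iota=1$, and $\E(\phi_0\bar u\bar\epsilon)=\sigma_1^2v/\delta$ if $\iota=0$. Hence $\E\phi^2=V$, and $\E(\phi\bar u\bar\epsilon)=0$ if $\iota=1$.

For fixed real $x$ and $\theta$, let $Q_{x,\theta}$ be the Gaussian law with density proportional to $\exp\{n^{-1/2}(x\phi+\iota\theta\bar u\bar\epsilon)\}$ with respect to $P^*$. Let $\ell=\{\bar u+\mathrm{sign}(\theta)\bar\epsilon\}/2^{1/2}$, and let $a$ satisfy
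\begin{equation}\label{eq:a}
\|a\|_0\le s-|A|,\qquad a^\top\bar\Sigma a=2|\theta|n^{-1/2}.
\end{equation}
Define $P_{x,\theta,a}$ by giving $W$ its law under $Q_{x,\theta}$, and giving $\bar G$ the conditional law $N(\ell\,\bar\Sigma a,\bar\Sigma)$. Up to a constant,
\begin{equation}\label{eq:density}
\log\frac{dP_{x,\theta,a}}{dP^*}=n^{-1/2}\{x\phi+(\iota-1)\theta\bar u\bar\epsilon-|\theta|(\bar u^2+\bar\epsilon^2)/2\}+\ell\,a^\top\bar G .
\end{equation}

This changes the precision matrix by $O(n^{-1/4})$ in spectral norm. The new precision matrix links $(S,Y)$ only to mediators in $A$ and in the support of $a$. So $\alpha_0$ and the rows of $\Omega$ are supported there, and $P_{x,\theta,a}\in\mathcal N_I$ for large $n$. If $\iota=1$, then $\phi=e_1^\top\Sigma_{SS}^{-1}(S\epsilon_2+\Omega G\epsilon_1)$, and \eqref{eq:density} contains no product of $S$ and $Y$. The direct effect is then exactly zero, so $P_{x,\theta,a}\in\mathcal N_C$.

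We claim that, uniformly in $a$,
\begin{equation}\label{eq:target}
n^{1/2}\{\beta(P_{x,\theta,a})-\beta(P^*)\}=xV+\theta\delta+o(1).
\end{equation}
The first component of the total effect is a smooth function of the covariance matrix of $(S,Y)$, with influence function $\phi_0$. It therefore changes by $n^{-1/2}\E\{\phi_0(x\phi+\iota\theta\bar u\bar\epsilon)\}+O(n^{-1})$. This proves \eqref{eq:target} when $\iota=1$.

When $\iota=0$, the same change is $n^{-1/2}x\sigma_2^2v+O(n^{-1})$. By \eqref{eq:density}, the new conditional mean of $\bar\epsilon$ given $(G,S)$ is
\[
\frac{n^{-1/2}\{x\sigma_1e_1^\top\Sigma_{SS}^{-1}S-(x\delta+\theta)\bar u\}+\mathrm{sign}(\theta)\,a^\top\bar G/2^{1/2}}{1+|\theta|n^{-1/2}} .
\]
The first exposure has coefficient $\delta/\sigma_1$ in $\bar u$. So the first component of $\alpha_1$ changes by $n^{-1/2}\{x(\sigma_1^2v-\delta^2)-\theta\delta\}+O(n^{-1})$. Subtracting this from the change in the total effect gives \eqref{eq:target}.

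\subsection{Hiding the sparse direction}

\begin{lemma}\label{l:hide}
If $|\theta|<c\kappa$ or $\theta=0$, there is a prior $\pi$ on vectors satisfying \eqref{eq:a} such that the total variation distance between $\int P_{x,\theta,a}^n\,d\pi(a)$ and $Q_{x,\theta}^n$ tends to zero.
\end{lemma}

\begin{proof}
For $\theta=0$ take $a=0$. Otherwise let $k=\min(s-|A|,\lfloor n^{1/2}\rfloor)$, so that $kL/n^{1/2}\to\kappa$. Let $g_1,\dots,g_k$ be independent and uniform on the unit vectors $\pm\bar\Sigma^{1/2}e_j/\bar\Sigma_{jj}^{1/2}$, and let $g_+$ be their sum. Define $a$ by
\[
\bar\Sigma^{1/2}a=(2|\theta|n^{-1/2})^{1/2}g_+/\|g_+\|,
\]
using the direction $g_1$ if $g_+=0$. Then \eqref{eq:a} holds. The inner product $\varrho$ of two independent copies of $g_1$ is symmetric. The eigenvalue bounds give $\E\varrho^2\le C/p$, where $C$ denotes constants that do not depend on $n$.

Condition on $W_1,\dots,W_n$, whose law is the same under both measures. A sufficient statistic is $(\sum_i\ell_i^2)^{-1/2}\bar\Sigma^{-1/2}\sum_i\ell_i\bar G_i$. Under $Q_{x,\theta}^n$ it is distributed as $z\sim N(0,I)$. Under the mixture it is distributed as $z+\omega k^{1/2}g_+/\|g_+\|$, where
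\[
\omega^2=2|\theta|\sum_i\ell_i^2/(kn^{1/2}).
\]
Since $n^{-1}\sum_i\ell_i^2\to1$ in probability, we may assume for a fixed $\varepsilon\in(0,1)$ that
\[
\omega^2\le2c(1-\varepsilon)L,\qquad k\omega^2\le Cn^{1/2}.
\]

The random signs give $\E(\|g_+\|^2-k)^2\le2k^2\E\varrho^2$. So replacing the shift by $\omega g_+$ changes the law in total variation by at most
\[
\omega\,\E\big|\|g_+\|-k^{1/2}\big|\le C(k\omega^2/p)^{1/2}\to0 .
\]
Convolution does not increase total variation. Adding the $g_l$ one at a time, it suffices to prove $kd\to0$, where $d$ is the distance between the laws of $z+\omega g_1$ and $z$.

Let $\mathcal L_g=\exp(\omega g^\top z-\omega^2/2)$, and let $\bar{\mathcal L}_g=\mathcal L_g1(\mathcal L_g\le b)$ for some $b\le\infty$. Put $\varpi=1-\E\bar{\mathcal L}_g$ and $b'=\min\{b,\exp(\omega^2)\}$. For two directions $g$ and $g'$ with inner product $\varrho$, the expectation of $\bar{\mathcal L}_g\bar{\mathcal L}_{g'}$ over $z$ is at most $\exp(\omega^2\varrho)$. By the Cauchy--Schwarz inequality it is also at most $b'$.

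Use the first bound when $\omega^2|\varrho|\le1$, with $\exp(y)\le1+y+y^2$ for $|y|\le1$ and the symmetry of $\varrho$. Use the second bound otherwise, with Chebyshev's inequality. This gives
\[
\E_z(\E_g\bar{\mathcal L}_g)^2\le1+(1+b')\,\omega^4\,\E\varrho^2 .
\]
Hence $d\le\varpi+\{C(1+b')\omega^4/p+2\varpi\}^{1/2}$. Since $k^2\le n$ and $k^2\omega^4\le Cn$,
\[
kd\le C\{(1+b')\exp(-L)+n\varpi\}^{1/2}.
\]

If $c=1/2$, take $b=\infty$. Then $\varpi=0$ and $b'\le\exp\{(1-\varepsilon)L\}$, so $kd\to0$. If $c=1$, take $b=\exp\{(1-\varepsilon/2)L\}$. Then
\[
\varpi=\mathrm{pr}\{N(\omega^2/2,\omega^2)>(1-\varepsilon/2)L\}\le\exp(-\varepsilon^2L/16).
\]
In this case $\log n=o(L)$, so $n\varpi\to0$ and again $kd\to0$.
\end{proof}

\subsection{The limit problem}

The variables $\phi$ and $\bar u\bar\epsilon$ are centred Gaussian quadratic forms of bounded rank and bounded variance. Hence
\[
\log\frac{dQ_{x,\theta}^n}{dP^{*n}}=n^{-1/2}\sum_i(x\phi_i+\iota\theta\bar u_i\bar\epsilon_i)-(x^2V+\iota\theta^2)/2+o(1).
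\]
By the central limit theorem, any finite collection of these likelihood ratios converges in law to that of the following experiment. One observes $Z_1\sim N(xV,V)$ and, only if $\iota=1$, an independent $Z_2\sim N(\theta,1)$. By \eqref{eq:target}, the target is $xV+\theta\delta$.

Give $x$ and $\theta$ independent, finitely supported priors, with $\theta$ restricted as in Lemma~\ref{l:hide}. By that lemma and \eqref{eq:target}, the maximum truncated risk of any estimator is at least the Bayes risk for the family $Q_{x,\theta}^n$, less $o(1)$. This Bayes risk is the $P^{*n}$-expectation of a nonnegative continuous function of the likelihood ratios. Its lower limit is therefore at least the Bayes risk in the limit experiment.

Once $K$ exceeds the squared range of the target, truncation does not affect that Bayes risk. It is then the Bayes risk for $xV$ plus $\delta^2$ times the Bayes risk for $\theta$. Least favourable priors on growing intervals bring the first term arbitrarily close to $V$. If $\iota=1$, they bring the second arbitrarily close to $\delta^2\rho(c\kappa)$. If $\iota=0$, symmetric two-point priors bring it arbitrarily close to $\delta^2c^2\kappa^2$. This proves (a) and (c).

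For (b), fix $\varepsilon>0$ and $\theta$ with $|\theta|<2c\kappa$ or $\theta=0$. Choose $x_0$ and $x_1$ with
\[
x_0V-\theta\delta/2=-\varepsilon,\qquad x_1V+\theta\delta/2=\tau+\varepsilon .
\]
By \eqref{eq:target}, for large $n$ the laws indexed by $(x_0,-\theta/2)$ belong to the null hypothesis, and those indexed by $(x_1,\theta/2)$ belong to the alternative. Lemma~\ref{l:hide} reduces the problem to testing $Q^n_{x_0,-\theta/2}$ against $Q^n_{x_1,\theta/2}$. By the Neyman--Pearson lemma, the limiting power is at most $\Phi(D-z_\alpha)$, where
\[
D^2=(x_1-x_0)^2V+\theta^2=(\tau+2\varepsilon-\delta\theta)^2/V+\theta^2 .
\]
Letting $\varepsilon\to0$ and minimizing over $\theta$ completes the proof. \qed

\end{document}
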